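# The Cost of Finding Where to Focus in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Bulitko and Greiner measure the importance of a state by the gap between its two optimal action values. They show that a classifier with relative importance-weighted error $\epsilon$ loses at most $\epsilon H\Gamma$, where $H=1/(1-\gamma)$ and $\Gamma$ is the total importance. We study how much data such a guarantee costs in two-action discounted MDPs with rewards in $[0,1]$, when the learner may output any policy but is not told which states are important. Expected loss $\epsilon H\Gamma+\delta$ can be reached with $\exp(\tilde O(\epsilon^{-1/2}))\,\mathrm{poly}(H,1/\delta)$ simulator calls, whatever the number of states. For small $\epsilon$, $\delta\le1$ and $H\ge2/\sqrt\epsilon$, every learner needs $\exp(\Omega(\epsilon^{-1/2}))$ calls. Both bounds come from a finer trade-off. Suppose that only $n$ states have nonzero importance, each at most $g\le1$, and that the target loss is $gH/\rho$ for a fixed $\rho>3$. Once $H$ exceeds a suitable multiple of $\log n$, a batch learner that knows the dynamics needs between order $n^{\rho-3}$ and order $n^{\rho-1}$ labelled states. With only a simulator, the same lower bound holds and our upper exponent doubles.

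**Key Words:** reinforcement learning, state importance, sample complexity, lower bounds.

**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

An agent that carries out a long task makes many decisions, and often only a few of them matter. A courier crossing a city passes hundreds of corners where either turn is equally good, and a handful where the wrong turn costs time. One would hope that the effort of learning such a task depends on that handful rather than on the size of the city.

Li, Bulitko and Greiner [Li et al., 2007] studied this idea in classification-based reinforcement learning (RL). In a problem with two actions, they call the difference between the two optimal action values at a state its *importance*, and they train a classifier with importance as the misclassification cost. Their Theorem 3 says that if the misclassified states carry less than an $\epsilon$ fraction of the total importance $\Gamma$, then the policy loses at most $\epsilon\Gamma/(1-\gamma)$. They suggest pruning the training set, changing the importance measure, and estimating visitation probabilities as ways to improve the method.

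The number of states does not appear explicitly in this guarantee. The theorem assumes, however, that a good classifier has already been found, and the learner does not know in advance where the important states are. We ask how much data any method needs to reach the same loss. The worst-case answer is exponential in $1/\sqrt\epsilon$, up to a logarithm in the exponent. None of the suggested improvements can therefore make the cost polynomial in $1/\epsilon$ and the horizon. On the other hand, for fixed $\epsilon$ the guarantee can be met from a simulator alone, up to a small additive error, at a cost that is polynomial in the horizon and independent of the number of states.

We derive this from a trade-off for problems with $n$ important states, each of importance at most $g$. A learner who is given these states needs $n$ labels to act optimally. A learner who is not given them pays a further factor of about $n$ each time the loss per step falls from $g/(h+1)$ to $g/(h+2)$.

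Section 2 fixes the notation, which Table 1 collects. Section 3 describes the batch and online settings, gives a motivating example, and discusses earlier work. Section 4 proves the bounds, and Section 5 states what remains open.

Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $H$ | effective horizon, $1/(1-\gamma)$ |
| $G^*(s)$, $\Gamma$ | importance of $s$; total importance |
| $\mathcal L$ | policy loss |
| $n,\eta$ | at most $n$ states have importance above $\eta$ |
| $k,g$ | at most $k$ states have importance above $g$ |
| $(\mu,B)$ | task: start from $\mu$ and stop on reaching $B$ |
| $x_\sigma$, $\ell_\sigma$ | expected visit counts; expected number of mistakes |
| $\theta_j$ | $1/(j+2)$ |

## 2 Foundations

Throughout, a Markov decision process (MDP) has a finite state space $\mathcal S$, two actions, rewards in $[0,1]$, transition probabilities $P(\cdot\mid s,a)$, a start distribution $D$, and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$.

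We treat discounting as random termination. After each step, and before the next state is entered, an independent coin ends the episode with probability $1/H$. An episode then has $H$ steps on average, and its expected total reward is the discounted value.

A *strategy* is any rule for choosing actions, and may use memory and randomness. A *policy* is a stationary, possibly randomized, strategy. We write $\mathcal V(\sigma)$ for the value of $\sigma$ from $D$, and $\mathcal L(\sigma)=\mathcal V(\pi^*)-\mathcal V(\sigma)$ for its loss. The optimal value functions are $V^*$ and $Q^*$. Following [Li et al., 2007], let

$$G^*(s)=|Q^*(s,0)-Q^*(s,1)|,\qquad \Gamma=\sum_{s\in\mathcal S}G^*(s).$$

Telescoping $V^*$ along an episode gives, for every strategy,

$$\mathcal L(\sigma)=\mathbf E\sum_t\big(V^*(s_t)-Q^*(s_t,a_t)\big). \tag{1}$$

This is the identity of [Kakade and Langford, 2002] and of Corollary 2 in [Li et al., 2007].

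Let $0\le\eta\le g$. A state is *important* if $G^*(s)>\eta$. An MDP is *$(n,g,\eta,k)$-focused* if it has at most $n$ important states and at most $k$ states with $G^*(s)>g$. When $\eta=k=0$ we call it *$(n,g)$-focused*.

## 3 Learning without Knowing Where to Focus

### 3.1 Batch Learners

A *batch learner with budget $q$* knows $\mathcal S$, $D$, $P$ and $\gamma$. It chooses a training set $\mathcal T$ of at most $q$ states, possibly at random. It then receives $Q^*(s,0)$ and $Q^*(s,1)$ for every $s\in\mathcal T$, and outputs a policy. The algorithm CS of [Li et al., 2007] is such a learner, whatever its sampling distribution and classifier.

### 3.2 Online Learners

An *online learner with budget $q$* knows $\gamma$, makes at most $q$ adaptive calls to a generative model, and outputs a policy. A call returns either a sample from $D$, or a reward and a next state for a chosen state-action pair. The algorithm CS-cRL of [Li et al., 2007] is such a learner, since it estimates importance by rollouts.

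Our lower bounds allow any computation on the data, so they cover every importance measure and pruning rule. They are worst-case bounds, in which the learner and its classifier class are fixed before the rewards are chosen. Our upper bounds do not require the output to lie in a prescribed class.

### 3.3 Small Importance versus Large Loss

A traveller must take $h$ ferries in succession to reach a prize. Each harbour has $m$ piers, and each pier serves a different harbour. Walking between piers is quick, but a ferry leaves only with probability about $h/H$ at each step. Just one of the $m^h$ itineraries reaches the prize, and there is no way back.

Let $v$ be the value of the right itinerary. Waiting one step at a wrong pier costs only about $vh/H$, since the ferry will probably not leave. After a wrong crossing nothing matters, so all later states have importance zero. There are thus only about $hm$ important states, with importance at most about $g=vh/H$. Yet a traveller who has not searched most of the $m^h$ itineraries loses about $v=gH/h$. Section 4 makes this example precise and shows that it is essentially the worst case for batch learners.

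### 3.4 Related Work

Later analyses of classification-based RL bound the loss through the capacity and approximation error of a given policy class, together with concentrability coefficients [Lazaric et al., 2016, Farahmand et al., 2014, Scherrer, 2014]. Our bounds depend only on the importance values and the horizon.

Without further structure, planning costs either a number of calls linear in $|\mathcal S|$ [Azar et al., 2013] or a number exponential in $H$ [Kearns et al., 2002]. Our lower bounds use the hidden-leaf argument of Kearns et al. In their tree, one mistake forfeits the whole value. Our construction keeps every importance far below the loss and attains the right constant for that ratio.

Gap-dependent planners [Grill et al., 2016, Jonsson et al., 2020] gain when few actions are nearly optimal, whereas here both actions are optimal at almost every state. Belomestny [Belomestny, 2026] determines the order of the exponent for estimating the optimal value under Lipschitz assumptions, which we do not make.

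The closest assumptions that we know of are the following. Weisz et al. [Weisz et al., 2023] learn to skip states at which the actions have nearly equal values under every policy, using known features that realize every $Q^\pi$. Kumar et al. [Kumar et al., 2022] assume that every policy rarely visits critical states, whereas we allow a policy to spend all its time there. Bounded importance is the recoverability condition of [Ross et al., 2011]. There an expert is queried adaptively, and in [Rajaraman et al., 2020] the learner sees the expert's trajectories. Our batch learner has neither form of guidance. To our knowledge, the trade-offs proved below are new.

Our online algorithm borrows three ideas. It grows a set of states from its own rollouts, as in [Kearns and Singh, 2002, Ross et al., 2011]. It plans in an empirical model, as in [Kearns and Singh, 1999]. It handles a few exceptional states by a form of random separation [Cai et al., 2006].

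## 4 The Cost of Focusing

We begin with a rule for composing strategies. We then treat the batch and online settings, giving an upper bound and a lower bound in each, and finally derive the results stated in the introduction.

### 4.1 The Composition Lemma

Fix a set $I$ of states, and assign to every state an action called its *label*. A *mistake* is a step at a state of $I$ that does not use the label. If the labels are optimal and $I$ is the set of important states of an $(n,g,\eta,0)$-focused MDP, then (1) gives

$$\mathcal L(\sigma)\le \eta H+g\,\mathbf E[\text{number of mistakes}]. \tag{2}$$

A *task* $(\mu,B)$ consists of a distribution $\mu$ and a set of states $B$. A *run* of the task starts from $\mu$ and stops when it enters $B$ or the episode ends. It takes no step at a state of $B$, so it may be empty. For a strategy $\sigma$, let $x_\sigma(s)$ be the expected number of steps at $s$ in a run, and let $\ell_\sigma$ be the expected number of mistakes. Put $x_\sigma(X)=\sum_{s\in X}x_\sigma(s)$ and $|x_\sigma|=x_\sigma(\mathcal S)$. For the task $(D,\emptyset)$ we have $|x_\sigma|=H$.

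Let $X$ be disjoint from $B$. The *entrances* of $(\mu,X)$ are the $2|X|+1$ distributions $\mu$ and $P(\cdot\mid u,a)$, for $u\in X$ and $a\in\{0,1\}$. Suppose that each entrance $\nu$ has a strategy $\sigma_\nu$ for the task $(\nu,B\cup X)$. Their *composition* $\tau$ is the following strategy for $(\mu,B)$. It begins with $\sigma_\mu$. Whenever it reaches $u\in X$, it plays the label $a$ of $u$ and then starts $\sigma_{P(\cdot\mid u,a)}$ afresh.

**Lemma 1.** *Let $\lambda,\kappa\ge0$. If $\ell_{\sigma_\nu}\le\lambda|x_{\sigma_\nu}|+\kappa$ for every entrance $\nu$, then*

$$\ell_\tau\le\lambda\big(|x_\tau|-x_\tau(X)\big)+\kappa\big(1+x_\tau(X)\big).$$

*Proof.* Let $N_\nu$ be the expected number of times that $\sigma_\nu$ is started. Every start except the first follows a step in $X$, so $\sum_\nu N_\nu\le1+x_\tau(X)$. Steps in $X$ are never mistakes, and every other step belongs to exactly one of the started runs. By the Markov property,

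$$\ell_\tau=\sum_\nu N_\nu\ell_{\sigma_\nu},\qquad |x_\tau|-x_\tau(X)=\sum_\nu N_\nu|x_{\sigma_\nu}|.$$

Multiply the hypotheses by $N_\nu$ and add them. □

We apply the lemma with the rates $\theta_j=1/(j+2)$, which satisfy

$$\theta_0=\tfrac12,\qquad \theta_{j-1}(1-\theta_j)=\theta_j. \tag{3}$$

Both upper bounds rest on one alternative. Either some strategy spreads its time so widely that no $n$ states receive more than a $\theta_j$ share, or every strategy spends about that share in one small set $X$. In the first case no labels are needed. In the second, labelling $X$ lowers the mistake rate from $\theta_{j-1}$ to $\theta_j$.

### 4.2 The Batch Setting

**Theorem 2.** *Let $n,h\ge1$ be integers and $\xi\in(0,1]$. There is a batch learner with budget $(9nh^2/\xi)^h$ whose output $\hat\pi$ satisfies, on every $(n,g,\eta,0)$-focused MDP,*

$$\mathcal L(\hat\pi)\le\eta H+(1+\xi)\frac{gH}{h+2}.$$

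*Proof.* Put $\alpha=\xi/(h(h+2))$ and $R=n/\alpha$. We prove the following claim by induction on $j$.

*For every task there is a set $\mathcal T$, depending only on the task and the dynamics, with $2|\mathcal T|+1\le(2R+1)^j$. From the labels on $\mathcal T$ one can construct a strategy $\sigma$ such that, for every $I$ with $|I|\le n$,*

$$\ell_\sigma\le(\theta_j+j\alpha)|x_\sigma|. \tag{4}$$

For $j=0$, take $\mathcal T=\emptyset$ and play uniformly at random.

Let $j\ge1$ and fix a task $(\mu,B)$. The vectors $x_\sigma$ of all strategies form a compact convex polytope $F$, by the standard description of discounted occupancy measures [Puterman, 1994]. Define

$$Y=\Big\{y\in[0,1]^{\mathcal S\setminus B}:\sum_s y(s)\le n\Big\},\qquad f(x,y)=\sum_s y(s)x(s)-\theta_j|x|.$$

Suppose first that $\min_{x\in F}\max_{y\in Y}f(x,y)\le0$. The indicator of $I\setminus B$ lies in $Y$. A minimizing strategy therefore satisfies $\ell_\sigma\le x_\sigma(I)\le\theta_j|x_\sigma|$ for every $I$, and we take $\mathcal T=\emptyset$.

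Otherwise the minimax theorem gives $y\in Y$ with $f(x,y)>0$ for all $x\in F$. Let $X=\{s:y(s)>\alpha\}$, so that $|X|\le R$. Since $\sum_s y(s)x(s)\le x(X)+\alpha|x|$, every strategy satisfies

$$x_\sigma(X)\ge(\theta_j-\alpha)|x_\sigma|. \tag{5}$$

Apply the induction hypothesis to $(\nu,B\cup X)$ for each entrance $\nu$, obtaining $\mathcal T_\nu$ and $\sigma_\nu$. Let $\mathcal T=X\cup\bigcup_\nu\mathcal T_\nu$. Then

$$2|\mathcal T|+1\le(2R+1)\big(2\max_\nu|\mathcal T_\nu|+1\big)\le(2R+1)^j.$$

The composition $\tau$ uses only labels on $\mathcal T$. Lemma 1, (5) and (3) give

$$\ell_\tau\le\theta_{j-1}(1-\theta_j+\alpha)|x_\tau|+(j-1)\alpha|x_\tau|\le(\theta_j+j\alpha)|x_\tau|.$$

This proves the claim.

Apply the claim to $(D,\emptyset)$ with $j=h$, using optimal actions as labels. The training set has at most $(3R)^h\le(9nh^2/\xi)^h$ states. Since $\theta_h+h\alpha=(1+\xi)/(h+2)$, inequalities (2) and (4) bound the loss of the strategy. The learner knows the dynamics, so it can output the policy with the same state-action occupancies, which has the same loss. □

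The next theorem shows that the exponent $h$ and the loss $gH/(h+2)$ belong together. A large multiple of $n^h$ labels comes arbitrarily close to this loss from above, and a small multiple cannot get appreciably below it.

**Theorem 3.** *Let $d,h\ge1$ be integers, $m=2^d$, $g,\xi\in(0,1]$, and $H\ge8dh/\xi$. There is a family of $(3hm,g)$-focused MDPs with common dynamics such that every batch learner with budget $1\le q\le\xi^2m^h/16$ satisfies, on some member of the family,*

$$\mathbf E\,\mathcal L(\hat\pi)\ge(1-\xi)\frac{gH}{h+2}.$$

*Proof.* We build the MDPs, compute their importance, and then bound what the training data reveal.

*Construction.* A *harbour* is built on a complete binary tree of depth $d$. Each internal node carries two states, a *junction* and a *fork*. Each leaf carries one state, a *pier*. This makes $3m-2$ states, with the following actions.

- From a junction, move to the fork of the same node or to the junction of the parent. At the root, the second move is a self-loop.
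- From a fork, move to the junction or pier of the left child, or to that of the right child.
- From a pier, move to the junction of the parent, or *wait*.

Moves are deterministic. They connect every state of the harbour to every other, and each move lies on a cycle of at most three moves.

The process starts at the root junction of a harbour of stage 1. For $i<h$, each pier of stage $i$ has its own harbour of stage $i+1$, whose root junction is the pier's *destination*. The destination of a pier of stage $h$ is its own absorbing *terminal* state. Waiting at a pier of stage $i$ leads to the destination with probability $p_i$, and otherwise stays at the pier. If we identify each leaf with the root or terminal below it, all states sit at the nodes of one binary tree of depth $dh$.

There are $m^h$ terminals. In the MDP $M_z$, terminal $z$ pays $g/2$ per step and all other rewards are zero. Define

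$$\beta_{h+1}=2,\qquad \beta_i=\gamma^{-2d}(1+\beta_{i+1}),\qquad p_i=\frac{\beta_{i+1}}{\gamma H}.$$

We have $\gamma^{2dh}\ge1-2dh/H\ge1-\xi/4$, and hence

$$2\le\beta_i\le\frac{h+2}{1-\xi/4}\le4h\le H-1=\gamma H. \tag{6}$$

In particular, each $p_i$ is a probability.

*Values.* Put $w_i=gH/\beta_i$ and $v_i=gH/(1+\beta_{i+1})$. Then

$$w_i=\gamma^{2d}v_i,\qquad \gamma p_iw_{i+1}=g,\qquad 1-\gamma(1-p_i)=g/v_i. \tag{7}$$

In $M_z$, exactly one harbour of each stage can reach $z$, and exactly one of its piers has a destination that can reach $z$. For a state $s$ of that harbour, let $\Delta(s)$ be the least number of moves to that pier. We claim that $V^*(s)=\gamma^{\Delta(s)}v_i$ in this harbour of stage $i$, that $V^*(z)=w_{h+1}$, and that $V^*=0$ elsewhere.

It suffices to check the Bellman equation. The root junction has $\Delta=2d$, so its proposed value is $w_i$. At the correct pier, waiting gives $\gamma(1-p_i)v_i+\gamma p_iw_{i+1}=v_i$ by (7), and moving gives less. At any other state of the harbour, a move along a shortest path attains the proposed value and no move does better. Waiting at a wrong pier gives only $\gamma(1-p_i)V^*(s)$. The remaining states are immediate. By (6), the optimal value of $M_z$ is

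$$w_1\ge(1-\xi/4)\frac{gH}{h+2}. \tag{8}$$

*Importance.* Outside these $h$ harbours, both actions have the same value. Inside them, a move increases $\Delta$ by at most 2, because it lies on a cycle of at most three moves. Its action value therefore falls short of $V^*(s)$ by at most

$$(1-\gamma^3)v_i\le\frac{3v_i}{H}=\frac{3g}{1+\beta_{i+1}}\le g.$$

By (7), waiting at a wrong pier falls short by $gV^*(s)/v_i\le g$. Thus $M_z$ is $(3hm,g)$-focused.

*One policy cannot serve many terminals.* Let $\mathcal V_z$ denote value in $M_z$. The sum $\sum_z\mathcal V_z(\pi)$ is the value of $\pi$ when all terminals pay. The same Bellman check, with $\Delta$ measured to the nearest pier in every harbour, shows that the optimal value of that MDP is again $w_1$. Hence

$$\sum_z\mathcal V_z(\pi)\le w_1\quad\text{for every policy }\pi. \tag{9}$$

*Training data.* Draw $z$ uniformly and fix the learner's randomness. Its training set does not depend on $z$. Choose an integer $t$ with $2/\xi\le2^t<4/\xi$. The assumption on $q$ gives $m^h\ge16/\xi^2$, so $t\le dh$. Each node $u$ at depth $dh-t$ has $2^t$ terminals below it. Call $u$ *touched* if a training state sits at or below it. At most $q$ nodes are touched.

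Suppose that $u$ is untouched and that $z,z'$ lie below it. Some automorphism of the tree moves only strict descendants of $u$ and sends $z$ to $z'$. It induces an isomorphism from $M_z$ to $M_{z'}$ that fixes every training state and both of its actions. The learner therefore receives the same data and returns the same policy for all $z$ below $u$. By (9), its values over these $z$ sum to at most $w_1$. Below a touched node, they sum to at most $2^tw_1$. Its mean value is thus at most

$$w_1\Big(2^{-t}+\frac{q\,2^t}{m^h}\Big)\le\frac{3\xi}{4}\,w_1.$$

Average over the learner's randomness and apply (8). □

### 4.3 The Online Setting

An online learner has no labels, and it cannot solve the minimax problem of Theorem 2 because the dynamics are unknown. We replace that problem by a local search. The search finds a set $U$ such that some good strategy needs to make deliberate choices only in $U$. Ordinary planning then does at least as well as that strategy.

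A *$U$-strategy* is one that acts uniformly at random at every state outside $U$. The following lemma is a standard planning argument, adapted to such strategies.

**Lemma 4.** *Let each step have a cost in $[-1,1]$ that is observed when the step is simulated. Given $U$, $B$ and $\alpha,p\in(0,1)$, a procedure* Plan *returns a policy that is a $U$-strategy. With probability at least $1-p$, its expected cost on every task $(\mu,B)$ is within $\alpha$ of the least cost of a $U$-strategy. The expected number of calls is $O(|U|H^7\alpha^{-2}\log(4|U|/p))$.*

*Proof.* Let $U'=U\setminus B$. If $U'$ is empty, random play is the only choice and no calls are needed. Otherwise, a run observed only at its visits to $U'$ is an MDP on $U'$. Let $W$ be its optimal cost function, so that $\|W\|_\infty\le H$.

To sample a pair $(u,a)$, simulate its step and record the cost $c$. Then, supposing that the episode continues, simulate random play until it enters $U'\cup B$ or the episode ends. This takes at most $1+\gamma H=H$ calls on average. For $f:U'\to\mathbb R$, let

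$$Z(f)=c+\gamma\cdot\begin{cases}f(u')&\text{if the play enters }U'\text{ at }u',\\0&\text{if it enters }B,\\Hc'&\text{if the episode ends after a step of cost }c'.\end{cases}$$

Each step ends the episode with probability $1/H$, so in expectation the third case accounts for the whole cost of the random play. Thus $W(u)=\min_a\mathbf E\,Z(W)$, and $|Z(W)|\le H$.

Put $\zeta=\alpha/(2H^2)$ and take $O(H^6\alpha^{-2}\log(4|U|/p))$ samples of each pair. By Hoeffding's inequality, with probability at least $1-p$ every empirical mean of $Z(W)$ is within $\zeta$ of its expectation. The empirical Bellman operator is a $\gamma$-contraction, so its fixed point is within $H\zeta$ of $W$. Its action values are then within $\zeta+\gamma H\zeta=H\zeta$ of the true ones. Plan returns their greedy policy. This loses at most $2H\zeta$ per visit to $U'$, and so at most $2H^2\zeta=\alpha$ in total. The cost before the first visit is the same for all $U$-strategies. □

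We also use a procedure Sample$(\sigma,\mu,B)$. It simulates up to $\lceil H\rceil$ runs of $\sigma$. At the first run that is ended by the termination coin, it returns the state at which the last step was taken. If there is no such run, it returns nothing. One run yields $s$ with probability $x_\sigma(s)/H$. Hence, when $|x_\sigma|>0$, the procedure returns $s$ with probability

$$\frac{x_\sigma(s)}{|x_\sigma|}\Big(1-\big(1-|x_\sigma|/H\big)^{\lceil H\rceil}\Big)\ge\frac{x_\sigma(s)}{|x_\sigma|}\big(1-e^{-|x_\sigma|}\big)\ge\frac{x_\sigma(s)}{1+|x_\sigma|}. \tag{10}$$

Algorithm 1 is the local search. For given $n$, $h$ and $\xi\in(0,1]$, its parameters are

$$\alpha=\frac{\xi}{2(h+1)(h+2)},\qquad R=\Big\lceil\frac{100n}{\alpha^3}\Big\rceil,\qquad b=3R^2,\qquad p=\frac1{10b^h}.$$

**Algorithm 1** Explore$(\mu,B,j)$. Plan is called with accuracy $\alpha$ and failure probability $p$.

```
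if j = 0 then return ∅
X ← ∅;  U ← ∅
repeat R times
    U ← U ∪ X
    for each entrance ν of (μ, X) do
        U ← U ∪ Explore(ν, B ∪ X, j − 1)
    σ ← Plan(U, B), with cost 1[s ∈ X] − θ_j for a step at s
    add the state returned by Sample(σ, μ, B), if any, to X
return U
```

The algorithm uses neither rewards nor labels.

**Lemma 5.** *Fix any labelling and any $I$ with $|I|\le n$. With probability at least $4/5$, the set $U$ returned by* Explore$(D,\emptyset,h)$ *admits a $U$-strategy for $(D,\emptyset)$ with*

$$\ell_\sigma\le(1+\xi)H/(h+2).$$

*The expected number of calls is at most $n^{2h}(2h/\xi)^{O(h)}H^7\log(2n)$.*

*Proof.* We count the calls, exclude two bad events, and then argue by induction.

*Cost.* An invocation makes at most $2R^2$ recursive invocations. There are therefore at most $b^{h-j}$ invocations with index $j$, and at most $2b^{h-1}$ with positive index. Together they call Plan at most $2Rb^{h-1}\le b^h$ times.

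The largest size $u_j$ of a set returned at index $j$ satisfies $u_0=0$ and $u_j\le R+2R^2u_{j-1}$. By induction, $u_j\le b^j/R$. The sizes of all sets passed to Plan thus sum to at most $\sum_{j=1}^h b^{h-j}Ru_j\le hb^h$. Each use of Sample takes $O(H^2)$ calls on average. Lemma 4 now gives the stated cost, since $b^h=n^{2h}(2h/\xi)^{O(h)}$.

*Bad events.* Call a round of an invocation *promising* if its policy $\sigma$ satisfies

$$x_\sigma(I\setminus X)>\alpha(1+|x_\sigma|).$$

By (10), a promising round adds a new element of $I$ to $X$ with conditional probability at least $\alpha$. Let $N_t=|I\cap X|$ after $t$ rounds, and let $A_t$ be the event that the first $t$ rounds are all promising. Induction on $t$ gives

$$\mathbf E\big[2^{-N_t}\mathbf 1_{A_t}\big]\le(1-\alpha/2)^t.$$

Since $N_R\le n$, we obtain

$$\Pr(A_R)\le2^ne^{-\alpha R/2}\le2^ne^{-50n/\alpha^2}\le p.$$

The last inequality uses $h\le1/\alpha$ and $\ln b\le20n/\alpha$. These bounds hold conditionally on everything that precedes the invocation. By a union bound, with probability at least $4/5$ every use of Plan succeeds and every invocation with positive index has a round that is not promising. Assume that this happens.

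*Induction.* We show that the set returned by each invocation $(\mu,B,j)$ admits a $U$-strategy for $(\mu,B)$ with

$$\ell\le(\theta_j+2j\alpha)|x|+2\alpha. \tag{11}$$

Random play satisfies (11) for $j=0$. For $j\ge1$, take a round that is not promising, and consider $X$ and $U$ at the moment when Plan is called. Let $\tau$ be the composition of the strategies that the induction hypothesis gives for this round's recursive invocations. It is a $U$-strategy, because $U$ contains $X$ and all the sets that those invocations returned.

If $x_\tau(X)\ge\theta_j|x_\tau|$, then Lemma 1 gives

$$\ell_\tau\le\theta_{j-1}(1-\theta_j)|x_\tau|+2(j-1)\alpha|x_\tau|+2\alpha(1+|x_\tau|).$$

By (3), this is (11).

Otherwise $\tau$ has negative cost in the planning problem. The returned policy $\sigma$ then satisfies $x_\sigma(X)\le\theta_j|x_\sigma|+\alpha$. As the round is not promising,

$$\ell_\sigma\le x_\sigma(X)+x_\sigma(I\setminus X)\le(\theta_j+\alpha)|x_\sigma|+2\alpha,$$

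which again implies (11). Later rounds only enlarge $U$, so the strategy remains a $U$-strategy.

For the top invocation, $|x|=H\ge1$. Thus (11) gives $\ell\le(\theta_h+2(h+1)\alpha)H=(1+\xi)\theta_hH$. □

The next theorem also allows $k$ states of unrestricted importance.

**Theorem 6.** *Let $n,h\ge1$ and $k\ge0$ be integers, and let $\xi,\delta\in(0,1]$. There is an online learner, given only these parameters and $\gamma$, with budget*

$$(2n+2)^k\,n^{2h}\,(2h/\xi)^{O(h)}\,\mathrm{poly}\big(H,1/\delta,k,\log(2n)\big),$$

*whose output satisfies, on every $(n,g,\eta,k)$-focused MDP,*

$$\mathbf E\,\mathcal L(\hat\pi)\le\eta H+(1+\xi)\frac{gH}{h+2}+\delta.$$

*Proof.* Write $\Lambda=\eta H+(1+\xi)gH/(h+2)$. The learner performs independent trials, each in three steps.

1. *Freeze* each state independently, with probability $1/(n+1)$, to a uniformly random action. These choices can be drawn lazily. In the frozen MDP, both actions at a frozen state execute its frozen action.
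2. Run Explore$(D,\emptyset,h)$ in the frozen MDP to obtain $U$.
3. Run Plan$(U,\emptyset)$ in the frozen MDP, with the negated reward as cost, accuracy $\delta/4$ and failure probability $1/10$. The result, read in the original MDP, is the trial's candidate.

A trial is aborted if it uses more than ten times the bound on its expected number of calls. Its candidate is then arbitrary.

Call the freezing *good* if every state of importance above $g$ is frozen to an optimal action and no other important state is frozen. This has probability at least

$$(2n+2)^{-k}\Big(1-\frac1{n+1}\Big)^n\ge\frac{(2n+2)^{-k}}{e}.$$

Condition on a good freezing. Let $I$ be the set of unfrozen important states, and use the optimal actions of the original MDP as labels. In (1), a step at a frozen important state contributes zero, a mistake contributes at most $g$, and any other step contributes at most $\eta$. So (2) holds for every strategy of the frozen MDP, with the loss measured in the original MDP. By Lemmas 4 and 5 and Markov's inequality, the candidate has loss at most $\Lambda+\delta/4$ with probability at least $1-\frac15-\frac1{10}-\frac1{10}=\frac35$.

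Run $\lceil5(2n+2)^k\ln(8H/\delta)\rceil$ trials. Except with probability $\delta/(8H)$, one of them gives such a candidate. Estimate the value of every candidate to within $\delta/4$ by truncated rollouts, with total failure probability $\delta/(8H)$, and return the one with the largest estimate. No loss exceeds $H$, so the expected loss is at most $\Lambda+\delta/4+\delta/2+\delta/4$. The budget follows from Lemmas 4 and 5 and Hoeffding's inequality. □

Adaptive simulation does not escape the harbours of Theorem 3.

**Theorem 7.** *Theorem 3 also holds for online learners, even if they know the dynamics.*

*Proof.* Use the same MDPs, and let $M_0$ have the same dynamics and no rewards. Fix the randomness of the learner and of the simulated transitions. On $M_0$, the learner queries at most $q$ terminals and returns some policy $\pi_0$. If $z$ is not among these terminals, then its execution on $M_z$ is identical and it again returns $\pi_0$. By (9), its values sum to at most $(q+1)w_1$ over all $z$. Its mean value is therefore at most $2qw_1/m^h\le\xi^2w_1/8$. Average over the randomness and apply (8). □

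### 4.4 Consequences

We first fix the ratio between the importance bound and the permitted loss per step.

**Corollary 8.** *Fix $\rho>3$ and let $g\in(0,1]$. Consider learners whose expected loss is at most $gH/\rho$ on every $(n,g)$-focused MDP with effective horizon $H$. The following hold, with constants that depend only on $\rho$.*

1. *A batch budget of $O(n^{\lfloor\rho\rfloor-1})$ suffices.*
2. *An online budget of $n^{2\lfloor\rho\rfloor-2}\,\mathrm{poly}(H,1/g,\log(2n))$ suffices.*
3. *There is a constant $C$ such that, if $n\ge C$ and $H\ge C\log n$, a budget of $\Omega(n^{\lceil\rho\rceil-3})$ is necessary in both settings.*

*Proof.* For the first two parts, take $h=\lfloor\rho\rfloor-1$, so that $h+2>\rho$. Choose $\xi\in(0,1]$ with $(1+2\xi)/(h+2)\le1/\rho$. Apply Theorem 2, and Theorem 6 with $k=0$ and $\delta=\xi g/(h+2)$.

For the third part, take $h=\lceil\rho\rceil-3\ge1$, so that $h+2<\rho$. Choose $\xi>0$ with $(1-\xi)/(h+2)>1/\rho$. Let $m$ be the largest power of two with $3hm\le n$. Then $m>n/(6h)$, and Theorems 3 and 7 apply. □

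A learner who is given the important states needs only $n$ labels. In the online setting, Lemma 4 with $U$ equal to that set needs a number of calls nearly linear in $n$. The large exponents in Corollary 8 are therefore the cost of not knowing where to focus.

Finally, we return to the guarantee of [Li et al., 2007]. The upper bound here needs no assumption on the importance values, and the learner does not need to know $\Gamma$.

**Corollary 9.** *Let $\epsilon,\delta\in(0,1]$. Consider the requirement that*

$$\mathbf E\,\mathcal L(\hat\pi)\le\frac{\epsilon}{1-\gamma}\sum_{s\in\mathcal S}G^*(s)+\delta \tag{12}$$

*on every two-action MDP with rewards in $[0,1]$ and discount factor $\gamma$.*

1. *An online learner meets (12) with budget $\exp\big(O(\epsilon^{-1/2}\log(2/\epsilon))\big)\,\mathrm{poly}(H,1/\delta)$.*
2. *If $\epsilon\le48^{-2}$ and $H\ge2/\sqrt\epsilon$, then every batch or online learner that meets (12) has budget greater than $2^{\lfloor1/(8\sqrt\epsilon)\rfloor-6}$.*

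*Proof.* Since the importance values sum to $\Gamma$, every MDP is $(n,g,\eta,k)$-focused with

$$n=\lceil2/\epsilon\rceil,\qquad g=\sqrt\epsilon\,\Gamma,\qquad \eta=\epsilon\Gamma/2,\qquad k=\lceil1/\sqrt\epsilon\rceil.$$

Apply Theorem 6 with $h=\lceil4/\sqrt\epsilon\rceil$ and $\xi=1$. Then $\eta+2g/(h+2)\le\epsilon\Gamma$, which proves the first part.

For the second part, apply Theorems 3 and 7 with $d=g=1$, $\xi=1/2$ and $h=\lfloor1/(8\sqrt\epsilon)\rfloor\ge6$. Their condition $H\ge16h$ holds. A learner with budget $2^{h-6}$ has expected loss at least $H/(2(h+2))\ge H/(4h)$ on an MDP with $\Gamma\le6h$. On that MDP, the right side of (12) is at most

$$6h\epsilon H+1\le\frac{6H}{64h}+\frac{H}{16h}<\frac{H}{4h}.$$

So the learner violates (12). □

## 5 Future Work and Conclusions

Several gaps remain. The batch exponent is determined to within one when $\rho$ is not an integer, but the online exponent only to within a factor of about two. That factor arises because Explore repeats its recursive calls each time $X$ grows, and we do not know whether it is necessary. The two exponents in Corollary 9 differ by a logarithmic factor. We have not tried to optimize the polynomial in $H$, and we have not treated more than two actions or learning without a generative model.

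We have shown that, with two actions, the importance values alone can bound the cost of learning, with no features, no given policy class, and no dependence on the number of states. They also mark a limit on focused learning. For long enough horizons, the loss guarantee of Li, Bulitko and Greiner has a worst-case cost that is exponential in $1/\sqrt\epsilon$, and no choice of weights or training states removes it.

## References

[Azar et al., 2013] Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349.

[Belomestny, 2026] Belomestny, D. (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

[Cai et al., 2006] Cai, L., Chan, S. M., and Chan, S. O. (2006). Random separation: A new method for solving fixed-cardinality optimization problems. In *International Workshop on Parameterized and Exact Computation*.

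[Farahmand et al., 2014] Farahmand, A., Precup, D., Barreto, A. M. S., and Ghavamzadeh, M. (2014). Classification-based approximate policy iteration: Experiments and extended discussions. arXiv:1407.0449.

[Grill et al., 2016] Grill, J.-B., Valko, M., and Munos, R. (2016). Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *Advances in Neural Information Processing Systems 29*.

[Jonsson et al., 2020] Jonsson, A., Kaufmann, E., Ménard, P., Domingues, O. D., Leurent, E., and Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample complexity. arXiv:2006.05879.

[Kakade and Langford, 2002] Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, pages 267–274.

[Kearns et al., 2002] Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208.

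[Kearns and Singh, 1999] Kearns, M. and Singh, S. (1999). Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*.

[Kearns and Singh, 2002] Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232.

[Kumar et al., 2022] Kumar, A., Hong, J., Singh, A., and Levine, S. (2022). When should we prefer offline reinforcement learning over behavioral cloning? arXiv:2204.05618.

[Lazaric et al., 2016] Lazaric, A., Ghavamzadeh, M., and Munos, R. (2016). Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17.

[Li et al., 2007] Li, L., Bulitko, V., and Greiner, R. (2007). Focus of attention in reinforcement learning. *Journal of Universal Computer Science*, 13(9):1246–1269.

[Puterman, 1994] Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

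[Rajaraman et al., 2020] Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.

[Ross et al., 2011] Ross, S., Gordon, G. J., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. In *International Conference on Artificial Intelligence and Statistics*.

[Scherrer, 2014] Scherrer, B. (2014). Approximate policy iteration schemes: A comparison. In *International Conference on Machine Learning*. arXiv:1405.2878.

[Weisz et al., 2023] Weisz, G., György, A., and Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
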